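# Two Reward Evaluations per Nat: Alignment by Recombining Drafts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-$n$ sampling and its soft version align a language model by scoring independent responses and returning one of them. To reach a reward-tilted distribution at KL divergence $K$ from the base model, they need about $e^K$ reward evaluations. For additive rewards, selecting symbol by symbol avoids the exponential but calls the reward model at every symbol.

We determine how many evaluations are needed for long responses, including the constant. Given $n\ge2$ drafts whose symbols may be recombined, reaching the KL-reward frontier takes $\frac{2n}{n-1}K+o(K)$ evaluations. Sampling the tilted distribution in total variation takes twice as many. If all evaluations are made in parallel, the frontier costs $\frac{16\pi}{9}K+o(K)$, and three drafts suffice. Our samplers score only complete responses, while our converses also allow prefix and symbol rewards. The cost remains linear in $K$ for rewards with unknown sparse interactions of any fixed order.

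## I. Introduction

A language model defines a distribution $P$ over responses, and a reward model $r$ scores them. For a temperature $\lambda>0$, the alignment objective $\mathbb E_Q[r]-\lambda D_{\mathsf{KL}}(Q\|P)$ is maximized by

$$P^*(x)=\frac{P(x)e^{r(x)/\lambda}}{\mathbb E_P[e^{r(X)/\lambda}]}.$$

These tilted distributions trace the optimal KL-reward frontier. A distribution $Q$ misses the optimal objective by exactly $\lambda D_{\mathsf{KL}}(Q\|P^*)$. We write $K=D_{\mathsf{KL}}(P^*\|P)$, in nats.

Mayrink Verdun, Oesterling, Lakkaraju and Calmon [1] introduced Soft Best-of-$n$ sampling to approximate $P^*$. For responses of $m$ independent symbols with an additive reward, they found a tension between two resources. Selecting whole responses takes exponentially many samples. Selecting symbols takes few samples but on the order of $m$ reward evaluations. They asked for strategies that balance these costs.

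We find the optimal balance. A sampler draws $n$ drafts once, and then scores responses spliced together from them. Our main contributions are:

- We show that each reward evaluation is worth $\frac{n-1}{2n}$ nats. With $q$ evaluations, the smallest achievable $D_{\mathsf{KL}}(Q\|P^*)$ is
$$\Big(\sqrt K-\sqrt{\tfrac{n-1}{2n}\,q}\Big)_+^2+o(K)$$
(Theorem 1). Two drafts and $4K$ evaluations thus replace about $e^K$ independent responses.
- We solve the same problem when all evaluations are made in one round. The answer is given by the Gaussian propeller constant (Theorem 2).
- We determine the optimal total variation error as a function of $q/K$ when only an upper bound on $K$ is known (Theorem 3).
- We extend the samplers to Markov sources and to rewards with unknown interactions (Section IV).

The resulting numbers of evaluations per nat are:

| Goal | $n=2$ | $n=3$ | $n\to\infty$ |
|---|---|---|---|
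| Reach the frontier | $4$ | $3$ | $2$ |
| Reach the frontier in one round | $2\pi$ | $16\pi/9$ | $16\pi/9$ |
| Sample $P^*$ in total variation | $8$ | $6$ | $4$ |

The theorems let $m\to\infty$ and then $K\to\infty$. For the i.i.d. model of [1], Corollary 1 gives the frontier guarantee throughout the range $1\ll K\ll m$.

**Prior Results.** Returning one of $N$ independent responses moves the distribution by at most $\log N$ nats [2], and Best-of-$N$ uses this budget efficiently in the additive model [3]. Importance sampling has the same $e^K$ threshold [4]. ExpBoN [5] and Uniform Race [6] converge faster than Soft Best-of-$n$, but they also select one candidate and so face this threshold too. Allowing arbitrary queries does not remove the exponential for general rewards: an $L$-Lipschitz tilt of a Gaussian needs $\Theta(Le^{L^2/8})$ evaluations in the worst case [7].

With accurate prefix values, sequential Monte Carlo has cost polynomial in the length [8]. Blockwise decoding [9], applied to blocks that carry a constant number of nats, has cost linear in $K$. It leaves a constant error in each block, and hence a total error proportional to $K$. To our knowledge, neither the optimal constants nor a sampler with vanishing total variation error at linear cost was known. Appendix A credits the techniques we use.

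## II. Preliminaries

Let $P=P_1\times\dots\times P_m$. A symbol may be a token, a sentence or a block of random seeds. Put $R=r/\lambda$ and $\mu=\mathbb E_P[R]$. We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean norm, and

$$\kappa=1-1/n.$$

**Definition 1.** An *$(n,q)$-sampler* does the following.

1. Draw drafts $X^{(1)},\dots,X^{(n)}$ independently from $P$. An index vector $a\in[n]^m$ defines the *splice* $X[a]=(X_1^{(a_1)},\dots,X_m^{(a_m)})$.
2. Evaluate $R$ on at most $q$ adaptively chosen splices.
3. Return a splice $Y$. Its distribution is denoted by $Q$.

The index vectors depend only on the observed rewards and on private randomness. A *one-round* sampler chooses all its evaluations before seeing any reward.

Blockwise Soft Best-of-$n$ is such a sampler with $q=n$. For additive rewards, the symbolwise version is one with $q=1+(n-1)m$.

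**Definition 2.** A sequence of instances $(P,R)$ with $m\to\infty$ is a *regular family of level* $K=s^2/2>0$ if $R(x)=\mu+\sum_if_i(x_i)+\mathrm{err}(x)$ and, under $P$:

1. $\mathbb Ef_i=0$, $\sum_i\mathbb Ef_i^2\to s^2$, and $\sum_i\mathbb E[f_i^2\mathbf 1\{|f_i|>\epsilon\}]\to0$ for every $\epsilon>0$;
2. $\mathbb E[\mathrm{err}^2]\to0$;
3. $\sup_m\mathbb Ee^{2|R-\mu|}<\infty$.

By the central limit theorem and uniform integrability, $D_{\mathsf{KL}}(P^*\|P)\to K$. The model of [1] has i.i.d. symbols and $r(x)=\frac1m\sum_ir(x_i)$ with $r(x_i)\in[0,1]$. It is regular when $\mathsf{Var}(r(X_1))/(2m\lambda^2)\to K$. The *Gaussian instances*, with $P_i=\mathcal N(\mu/m,s^2/m)$ and $R(x)=\sum_ix_i$, also form a regular family.

Define

$$\mathsf D_n(q,K)=\inf\ \sup\ \limsup_{m\to\infty}D_{\mathsf{KL}}(Q\|P^*).$$

The infimum is over $(n,q)$-samplers, which may depend on $m$ and $K$. The supremum is over regular families of level $K$. Restricting to one-round samplers defines $\mathsf D_n^{\parallel}(q,K)$. We define $\mathsf T_n(q,K)$ like $\mathsf D_n(q,K)$, but with the loss $\mathsf{TV}(Q,P^*)$ and with the supremum taken over all levels in $[1,K]$.

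Our adaptive samplers keep, at each position $i$, a probability vector $p_i$ over the drafts. A *draw from $p$* is an index vector with independent entries $y_i\sim p_i$.

**Definition 3.** The *recombination walk* has a budget $k$ and a gain $\eta$. Let $b=\lfloor k^{1/8}\rfloor$ and $\delta=k^{-1/8}$. Repeat the following for $\lfloor k/b\rfloor$ groups.

1. Form $\tilde p_i$ by deleting the entries of $p_i$ below $\delta$ and renormalizing. Put $v=1-\mathbb E\|\tilde p_i\|^2$. Take independent draws $a^1,\dots,a^b$ from $\tilde p$.
2. Evaluate these splices and put
$$G_t=v^{-1/2}\Big(R(X[a^t])-\frac1b\sum_uR(X[a^u])\Big).$$
Round each $G_t$ to the nearest point of $k^{-2}\mathbb Z\cap[-k^2,k^2]$. Subtract the mean of the rounded values, and call the results $\hat G_t$.
3. Put $\gamma_t=\eta\hat G_t$ and update
$$p_i\leftarrow p_i+v^{-1/2}\sum_{t=1}^b\gamma_te_{a_i^t}.$$
Cancel the update, setting these $\gamma_t$ to zero, if $\max_t|\gamma_t|>k^{-1/3}$ or if it would bring $H=1-\mathbb E\|p_i\|^2$ below $k^{-1/9}$.

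The expectations defining $v$ and $H$ are over the index draws alone, with the earlier values of $\gamma_t$ and $v$ treated as constants. They are the same for all $i$, and the sampler can compute them without evaluating a reward. We write $k'=(b-1)\lfloor k/b\rfloor$, so that $k'/k\to1$.

## III. Guarantees for Recombination

We begin with a converse that holds at every length. Let $C_2=1/\pi$, and let $C_n=9/(8\pi)$ for $n\ge3$.

**Lemma 1.** *On a Gaussian instance with $K=s^2/2$, every $(n,q)$-sampler satisfies*

$$\mathbb E_Q[R]-\mu\le s\sqrt{\kappa q},\qquad D_{\mathsf{KL}}(Q\|P^*)\ge\big(\sqrt K-\sqrt{\kappa q/2}\big)_+^2 .$$

*For one-round samplers, $\kappa$ can be replaced by $C_n$. These bounds hold even if an evaluation may return any chosen linear combination of the $mn$ symbol rewards.*

*Proof sketch.* The evaluations reveal $q$ Gaussian coordinates of the table of symbol rewards. The Cauchy–Schwarz inequality bounds the gain that any splice can extract from them. ∎

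Our main result is that this bound is attained on every regular family.

**Theorem 1.** *For all $n\ge2$ and $c>0$,*

$$\lim_{K\to\infty}\frac{\mathsf D_n(\lfloor cK\rfloor,K)}{K}=\Big(1-\sqrt{\kappa c/2}\Big)_+^2 .$$

*In particular, the frontier costs $2n/(n-1)$ evaluations per nat.*

*Proof sketch.* Equality in Cauchy–Schwarz requires the output to be almost a linear combination of the evaluated splices, with coefficients proportional to the observed rewards. The output must also be a splice itself. The walk meets both demands. It gains reward $\sum\gamma_tG_t$, and it can continue until $\sum\gamma_t^2$ is nearly $\kappa$, when almost every $p_i$ is close to a vertex.

It remains to show that no divergence is wasted. A two-replica argument shows that $dQ/dP$ is asymptotically a function of $R$ alone. Matching the law of the reward therefore matches the law of the whole response. ∎

**Corollary 1.** *Take the i.i.d. model of [1] with a fixed source and $\mathsf{Var}(r(X_1))>0$. Choose $\lambda=\lambda_m$ so that $K_m=D_{\mathsf{KL}}(P^*\|P)$ satisfies $K_m\to\infty$ and $K_m/m\to0$. For every $c>0$ there are $(n,\lfloor cK_m\rfloor)$-samplers with*

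$$D_{\mathsf{KL}}(Q\|P^*)\le\Big[\big(1-\sqrt{\kappa c/2}\big)_+^2+o(1)\Big]K_m .$$

*Remark 1.* Algorithms that read the symbols or write arbitrary responses cannot improve the constant $2$ on large alphabets. Let $P$ be uniform, and draw the reward of every symbol at every position independently from $\mathcal N(0,s^2/m)$. The indicator of any response has squared norm $m$, so the proof of Lemma 1 bounds the average reward of any $q$-evaluation algorithm by $s\sqrt q$. As the alphabet grows, the reward under $P^*$ tends to $s^2=2K$.

Best-of-$n$ makes all its evaluations in parallel. The next theorem gives the cost of keeping this property.

**Theorem 2.** *For all $n\ge2$ and $c>0$,*

$$\lim_{K\to\infty}\frac{\mathsf D_n^{\parallel}(\lfloor cK\rfloor,K)}{K}=\Big(1-\sqrt{C_nc/2}\Big)_+^2 .$$

*Proof sketch.* Score uniformly random splices of two or three drafts. At each position, keep the draft whose splices have the largest total centered reward. This attains the bound of Lemma 1. ∎

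Total variation is a stricter criterion, and it has a second threshold.

**Theorem 3.** *For all $n\ge2$ and $c>0$ with $c\neq2/\kappa$,*

$$\lim_{K\to\infty}\mathsf T_n(\lfloor cK\rfloor,K)=
\begin{cases}
1,&c<2/\kappa,\\[2pt]
\mathsf{TV}\big(\mathcal N(0,1),\mathcal N(0,\tfrac1n+\tfrac4c)\big),&2/\kappa<c<4/\kappa,\\[2pt]
0,&c\ge4/\kappa .
\end{cases}$$

*Proof sketch.* Under $P^*$, the reward is asymptotically $\mathcal N(\mu+s^2,s^2)$. The reward of an accurate sample is therefore an estimate of $\mu+s^2$ with variance $s^2$. The drafts determine $\mu$ with variance $s^2/n$, and the evaluations determine $s^2$ with variance about $2s^4/q\approx4s^2/c$. This forces $1/n+4/c\le1$. For achievability, we run the walk, score $o(K)$ draws, and return the one closest to a suitably randomized target. ∎

## IV. Beyond the Additive Reward Model

**A. Markov sources.** A dependent source can be recombined through the independent seeds that generate it. Consider $M$ steps of a finite Markov chain with positive transition probabilities. Let $R=M^{-1/2}\sum_tg(X_t)$ have positive limiting variance. Realize each transition so that, with a fixed positive probability, its seed *resets* the chain to a state that does not depend on the previous one. Treat each chunk of $\ell\asymp M^{1/4}$ seeds as one symbol.

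This family is regular. Let $f_i$ be the centered reward of chunk $i$ when the chunk is started from a fixed state. Then $|f_i|=O(M^{-1/4})$. The error in chunk $i$ stops accumulating at its first reset, so it has second moment $O(1/M)$. Outside an event of probability $Me^{-\Omega(\ell)}$, every chunk contains a reset, and this error equals a function of chunks $i-1$ and $i$. Hence $\mathbb E[\mathrm{err}^2]=O(1/\ell)$. Changing one seed changes the conditional mean of $R$ by $O(M^{-1/2})$, so Azuma's inequality gives the third condition.

The achievability parts of Theorems 1–3 thus hold for the seeds. By data processing, they hold for the generated sequence. Each evaluation now requires a run of the generator.

**B. Unknown interactions.** Chunking fails when distant symbols interact in an unknown pattern. A *sparse family of order $\bar d$* has rewards

$$R(x)=\mu+\sum_Sf_S(x_S),\qquad 1\le|S|\le\bar d,$$

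where each position lies in $O(1)$ of the sets $S$ and $|f_S|=O(m^{-1/2})$ uniformly. By the Hoeffding decomposition, we may assume that each $f_S$ has mean zero in each argument when the others are fixed. We require $\sum_{|S|=d}\mathbb Ef_S^2\to s_d^2$ for each $d$. The level is $K=\frac12\sum_ds_d^2$, which is again the limit of $D_{\mathsf{KL}}(P^*\|P)$.

**Theorem 4.** *Fix $\bar d$ and $\epsilon>0$. There is an $n$ such that, for all large $K$, a single $(n,q)$-sampler with*

$$q\le(1+\epsilon)\,2K\cdot\bar d\sum_{j=1}^{\bar d}\frac1j$$

*has $\lim_mD_{\mathsf{KL}}(Q\|P^*)\le\epsilon K$ on every sparse family of order $\bar d$ and level $K$. For families whose sets all have size $\bar d$, a budget $q\le(1+\epsilon)2K$ suffices.*

Thus two evaluations per nat can suffice even when the reward has no additive part.

*Proof sketch.* Mix in fresh drafts one at a time, each with a small weight, so that the reward is locally almost additive. Gains of order $d$ then decay at a rate proportional to $d$. A schedule given by a Legendre polynomial tilts all orders equally. ∎

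## V. Future Work

Our limit arguments give no explicit bounds at finite length, and we have not tested the samplers on language models. When $K$ is proportional to $m$, Lemma 1 shows that $\Omega(m)$ evaluations are necessary, but the optimal constant is open. We do not know whether the dependence on $\bar d$ in Theorem 4 is necessary. The exact cost with noisy evaluations is also open.

## Appendix

**Roadmap.** Section A discusses related techniques, and Section B proves Lemma 1. Section C reduces the analysis of our samplers to a finite-dimensional Gaussian experiment. Section D analyzes the walk in that experiment. Sections E–H prove the four theorems and the corollary.

### A. Additional related work

**Recombination.** It is well known that recombination acquires information faster than selection alone [10], [11]. In continuous spaces, combining perturbations with weights that follow their scores is a standard evolution strategy [12]. Our update is a policy-gradient step with a group baseline [13], and is close to the compact genetic algorithm [14]. Moving a fractional point toward a vertex while freezing coordinates near the boundary is an idea from discrepancy theory [15]. These works do not control the distribution of the output relative to a tilt.

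**Lower bounds.** Orthogonalizing adaptive Gaussian measurements is classical [16]. The converse in Theorem 3 follows the local minimax method of Hájek and Le Cam [17].

**The propeller theorem.** Let $N$ be a standard Gaussian vector, and let $A_1,\dots,A_n$ be a measurable partition of its space. Then

$$\sum_{j=1}^n\big\|\mathbb E[N\mathbf 1\{N\in A_j\}]\big\|^2\le C_n. \tag{1}$$

For $n=2$ this is elementary, since each vector has norm at most $1/\sqrt{2\pi}$. The case $n=3$ is in [18], the case $n=4$ is in [19], and the general case is in [20], [21]. We use (1) only for the one-round converse.

### B. Proof of Lemma 1

Let $\theta\in\mathbb R^{m\times n}$ be the table of symbol rewards. Its entries are independent $\mathcal N(\mu/m,s^2/m)$ variables. Give the sampler the average draft reward

$$\bar R=\langle\theta,\mathbf 1\rangle/n\sim\mathcal N(\mu,s^2/n).$$

The sampler observes $\langle\theta,w_t\rangle$ for adaptively chosen $w_1,\dots,w_q$. Let $w_{q+1}$ be the indicator table of its output.

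Orthonormalize each $w_t$ against $\mathbf 1$ and the earlier vectors to obtain $u_t$, and put $G_t=\sqrt m\langle\theta,u_t\rangle$. If $w_t$ is already in their span, put $u_t=0$ and let $G_t$ be an independent $\mathcal N(0,s^2)$ variable. Given the past, the projection of $\theta$ on the unobserved subspace is still centered and isotropic Gaussian. So $G_1,\dots,G_{q+1}$ are i.i.d. $\mathcal N(0,s^2)$, independent of $\bar R$ and of the private randomness.

The vector $w=w_{q+1}-\mathbf 1/n$ is orthogonal to $\mathbf 1$, lies in the span of the $u_t$, and has $\|w\|^2=\kappa m$. With $\beta_t=\langle w,u_t\rangle/\sqrt m$, we get

$$R(Y)=\bar R+\sum_{t=1}^{q+1}\beta_tG_t,\qquad\sum_{t=1}^{q+1}\beta_t^2=\kappa. \tag{2}$$

The coefficients are functions of $\bar R,G_1,\dots,G_q$ and the private randomness, and these functions do not involve $\mu$ or $s$. In particular, the last term has mean zero. Applying Cauchy–Schwarz to the other terms gives $\mathbb E_Q[R]-\mu\le s\sqrt{\kappa q}$.

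For a one-round sampler, fix the private randomness. Let $\Pi$ be the projection on the span of $w_1,\dots,w_q$. The posterior mean of $\theta-\mathbb E\theta$ is $\hat\theta=\Pi(\theta-\mathbb E\theta)$, so the gain is at most $\sum_i\mathbb E\max_j\hat\theta_{ij}$.

Write $\hat\theta_{ij}=\langle\nu_{ij},N\rangle$ with $N$ standard Gaussian. Then $\sum_{i,j}\|\nu_{ij}\|^2\le qs^2/m$. For each $i$, partition the space according to the maximizing $j$. By Cauchy–Schwarz and (1),

$$\mathbb E\max_j\hat\theta_{ij}=\sum_j\big\langle\nu_{ij},\mathbb E[N\mathbf 1\{N\in A_j\}]\big\rangle\le\Big(C_n\sum_j\|\nu_{ij}\|^2\Big)^{1/2}.$$

Summing over $i$ and using Cauchy–Schwarz again bounds the gain by $s\sqrt{C_nq}$.

Finally, $R\sim\mathcal N(\mu+s^2,s^2)$ under $P^*$. The Donsker–Varadhan inequality gives

$$D_{\mathsf{KL}}(Q\|P^*)\ge\sup_{t\ge0}\Big\{t\big(\mu+s^2-\mathbb E_Q[R]\big)-\frac{t^2s^2}2\Big\}=\frac{(\mu+s^2-\mathbb E_Q[R])_+^2}{2s^2}.$$

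Substituting the bounds on the gain proves the lemma. ∎

### C. Reduction to a Gaussian experiment

Call a finite collection of index vectors $a,a',\dots$ *homogeneous* if it is independent of the drafts and the tuples $(a_i,a'_i,\dots)$ are i.i.d. over $i$, with a law that does not depend on $m$. Define the *overlap* $\rho(a,a')=\Pr(a_1=a'_1)$. Both kinds of families have the following property.

**(G)** There is a decomposition $R-\mu=R_1+\dots+R_{\bar d}$ such that, for any fixed number of drafts and any homogeneous collection, the values $R_d(X[a])$ converge jointly in law to centered Gaussians $Z_d(a)$ with

$$\mathsf{Cov}\big(Z_d(a),Z_{d'}(a')\big)=\mathbf 1\{d=d'\}\,s_d^2\,\rho(a,a')^d. \tag{3}$$

For a regular family, take $\bar d=1$ and $s_1=s$. Each splice in the collection has law $P$, so the error term is negligible and Lindeberg's theorem applies.

For a sparse family, take $R_d=\sum_{|S|=d}f_S$. Given the indices, $f_S(X[a])$ and $f_{S'}(X[a'])$ are uncorrelated unless $S=S'$ and $a=a'$ on $S$. This gives the covariance (3). A sum of $O(m)$ centered variables of size $O(m^{-1/2})$, with a dependency graph of bounded degree and convergent variance, is asymptotically normal [22]. The Cramér–Wold device then gives (G). The sets split into $O(1)$ classes of disjoint sets, so the inequalities of Hölder and Hoeffding also give $\sup_m\mathbb Ee^{2|R-\mu|}<\infty$.

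We omit components with $s_d=0$ and write $s^2=\sum_ds_d^2$.

**Homogeneous samplers.** All our samplers have the following form, with rules that do not depend on $m$.

- There is a common *transcript* of bounded length. Each entry is either a rounded zero-sum linear combination of observed rewards or a random choice from a finite set. The coefficients and the probabilities are determined by earlier entries.
- Each position chooses its indices by the same rule, using only the transcript and its own independent randomness.

There are finitely many transcripts $\tau$. The *frozen run* for $\tau$ feeds $\tau$ to the positions regardless of the rewards. Its index vectors are homogeneous, so its output $Y^\tau$ has law $P$.

Let $S^\tau$ be the vector of unrounded linear combinations in the frozen run. Let $B_\tau$ be the box of values that round to $\tau$, and let $w_\tau$ be the product of the probabilities of the random choices in $\tau$. By induction on the entries, the true run has transcript $\tau$ exactly when these choices occur and $S^\tau\in B_\tau$. In that case the two runs coincide. Hence

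$$\frac{dQ}{dP}(x)=\sum_\tau w_\tau\Pr(S^\tau\in B_\tau\mid Y^\tau=x). \tag{4}$$

By (G), the reward components in a frozen run have a Gaussian limit law $\mathcal L_\tau$. This law gives no mass to $\{S\in\partial B_\tau\}$, because each coordinate of $S$ is a centered Gaussian and zero is not a rounding threshold.

The *limit experiment* is the probability law $\sum_\tau w_\tau\mathbf 1\{S\in B_\tau\}\mathcal L_\tau$, with $\tau$ recorded. Let $Z=(Z_d)_d$ denote the reward components of its output.

**Lemma 2.** *Let $\nu^*=\prod_d\mathcal N(s_d^2,s_d^2)$. For a homogeneous sampler, as $m\to\infty$,*

$$D_{\mathsf{KL}}(Q\|P^*)\to D_{\mathsf{KL}}(\mathrm{Law}(Z)\|\nu^*),\qquad\mathsf{TV}(Q,P^*)\to\mathsf{TV}(\mathrm{Law}(Z),\nu^*).$$

*Proof.* Fix $\tau$, and let $y$ be the output index vector of the frozen run. The response $Y^\tau$ is independent of all index vectors. Given these vectors and $Y^\tau$, the unselected symbols are independent with their original laws.

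We can therefore build a copy $S'$ of $S=S^\tau$ that is conditionally independent of $S$ given $Y^\tau$. Take an independent copy of all index vectors, with output $y'$, and take $n$ new drafts. At position $i$, a copied vector $a'$ uses the symbol $Y_i^\tau$ if $a'_i=y'_i$. Otherwise it uses the symbol of new draft $a'_i$.

The two runs together form a homogeneous collection on $2n$ drafts. An original vector $a$ and a copied vector $a'$ have overlap $\rho(a,y)\rho(a',y')$. By (3), the residuals $Z_d(a)-\rho(a,y)^dZ_d(y)$ of the first run, the corresponding residuals of the second run, and $Z(y)$ are mutually independent. Thus, in the limit, $S$ and $S'$ are conditionally i.i.d. given $Z(y)$.

Put $\psi_\tau(z)=\mathcal L_\tau(S\in B_\tau\mid Z(y)=z)$. This has the form $\Pr(Az+N\in B_\tau)$ for a matrix $A$ and a Gaussian vector $N$. It is continuous wherever $\Pr(Az+N\in\partial B_\tau)=0$, which holds for almost every $z$. Write $\vec R=(R_d)_d$. Then

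$$\begin{aligned}
&\mathbb E\Big[\big(\Pr(S\in B_\tau\mid Y^\tau)-\psi_\tau(\vec R(Y^\tau))\big)^2\Big]\\
&\quad=\Pr(S\in B_\tau,S'\in B_\tau)-2\,\mathbb E\big[\mathbf 1\{S\in B_\tau\}\psi_\tau(\vec R(Y^\tau))\big]+\mathbb E\big[\psi_\tau(\vec R(Y^\tau))^2\big].
\end{aligned}$$

The probability and both expectations on the right tend to $\mathbb E[\psi_\tau(Z(y))^2]$. So the left side tends to zero.

By (4), the density $F=dQ/dP$ is bounded uniformly in $m$, and $F-\psi(\vec R)\to0$ in $L^2(P)$, where $\psi=\sum_\tau w_\tau\psi_\tau$. Relative to $\prod_d\mathcal N(0,s_d^2)$, the law of $Z$ has density $\psi$, and $\nu^*$ has density $\exp(\sum_dz_d-s^2/2)$. Now

$$D_{\mathsf{KL}}(Q\|P^*)=\mathbb E_P[F\log F-F(R-\mu)]+\log\mathbb E_Pe^{R-\mu},$$

$$\mathsf{TV}(Q,P^*)=\frac12\,\mathbb E_P\Big|F-\frac{e^{R-\mu}}{\mathbb E_Pe^{R-\mu}}\Big|.$$

The exponential moment bound gives uniform integrability, so we may pass to the limit in both expressions. ∎

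We will combine Lemma 2 with an entropy bound. Suppose $Z=Z'+N$, where $N$ is independent of $Z'$ and has independent Gaussian coordinates with variances at least $\alpha s_d^2$. The differential entropy of $Z$ is at least that of $N$. Hence

$$D_{\mathsf{KL}}(\mathrm{Law}(Z)\|\nu^*)\le\sum_d\frac{\mathbb E(Z_d-s_d^2)^2}{2s_d^2}+\frac{\bar d}{2}\log\frac1\alpha. \tag{5}$$

### D. Analysis of the walk

Fix $n$ and the initial value $H_0>0$ of $H$, and let $k$ be large. For a group with parameter $v$, put

$$I=\sum_ds_d^2\,\frac{1-(1-v)^d}{v}\in[s^2,\bar d s^2].$$

For regular families, $I=s^2$.

**Lemma 3.** *The walk has the following properties.*

1. *The vectors $p_i$ remain probability vectors. In each frozen run they are martingales, and $H=H_0-\sum\gamma_t^2$, summed over all groups so far.*
2. *In a frozen run, let $y$ be a draw from the final weights. If $a^t$ belongs to a group that started from weights $p$, then*
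$$\rho(y,a^t)=\bar\rho+\sqrt v\,\gamma_t,\qquad\bar\rho=\mathbb E\langle p_i,\tilde p_i\rangle. \tag{6}$$
3. *In the limit experiment, the vectors $(G_t/\sqrt I)_{t\le b}$ of the different groups are independent standard Gaussians on the zero-sum subspace of $\mathbb R^b$. In particular, $\chi=\sum G_t^2/I$, summed over the whole walk, is chi-squared with $k'$ degrees of freedom.*
4. *Let $k\to\infty$ with $\eta\le1$, $1\le I\le\bar I=O(k)$ and $\limsup\eta^2k\bar I<H_0$. In the limit experiment, there is a good event whose complement has probability smaller than any power of $1/k$. On it, no update is cancelled, $\chi/k'=1+o(1)$, $|\hat G_t-G_t|\le k^{-2}$, and $\sum|G_t||\hat G_t-G_t|=o(1)$.*

*Proof.* We have $\|p_i-\tilde p_i\|_1\le2n\delta$, so $|v-H|\le4n\delta$. Since $H\ge k^{-1/9}$, this gives $v\ge k^{-1/6}$ for large $k$. Entries below $\delta$ are never drawn and do not change. Every other entry changes by at most $bk^{-1/3}k^{1/12}\le\delta$. The $\gamma_t$ of a group sum to zero, so $p_i$ remains a probability vector and its increment has conditional mean zero.

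Distinct draws in a group have overlap $1-v$. The increment therefore has mean squared norm

$$v^{-1}\Big[(1-v)\Big(\sum_t\gamma_t\Big)^2+v\sum_t\gamma_t^2\Big]=\sum_t\gamma_t^2 .$$

This proves part 1.

By the martingale property, $\rho(y,a^t)$ can be computed from the weights just after the group of $a^t$. It equals $\bar\rho+v^{-1/2}\sum_u\gamma_u\rho(a^u,a^t)$, which is (6).

For part 3, (3) gives $\mathsf{Cov}(G_t,G_u)=I(\mathbf 1\{t=u\}-1/b)$ within a group. Any earlier splice has the same overlap with all draws of the group, so its reward is independent of $(G_t)_t$ under $\mathcal L_\tau$. Thus the normalized vectors have the stated law under every $\mathcal L_\tau$. The value of $I$ depends only on earlier entries of $\tau$, and $S\in B_\tau$ says that each reward entry is the rounding of the corresponding observation. Summing over $\tau$ therefore gives the same law in the limit experiment.

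For part 4, let the good event be that $|\chi/k'-1|\le k^{-1/4}$ and $|G_t|\le\sqrt I\,k^{1/7}$ for all $t$. Gaussian tail bounds give its probability. On this event $|G_t|=O(k^{9/14})$, which gives both claims about rounding. The proposed steps satisfy

$$|\eta\hat G_t|\le k^{-5/14}+k^{-2}<k^{-1/3},\qquad\eta^2\sum\hat G_t^2\le\eta^2k\bar I(1+o(1))+o(1).$$

So neither cancellation rule applies. ∎

Now consider a regular family and start the walk from uniform weights, so that $H_0=\kappa$. Let $U\sim\mathcal N(0,s^2/n)$ be the limit of $\bar R-\mu$, where $\bar R$ is the average draft reward. By (3), $\mathsf{Cov}(U,Z(a))=s^2/n$ for every $a$. Hence $U$ is independent of all reward differences, and so of the transcript.

Let $y^1,y^2,\dots$ be conditionally independent draws from the final weights. Under $\mathcal L_\tau$, (6) gives $\mathsf{Cov}(Z(y^l),G_t)=s^2\gamma_t$. Two distinct draws have overlap $1-H=1/n+\sum\gamma_t^2$. Gaussian regression gives

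$$Z(y^l)=U+\sum_t\gamma_tG_t+s\sqrt H\,W_l, \tag{7}$$

where the $W_l$ are i.i.d. standard normal and independent of $U$ and all $G_t$. This holds for every $\tau$, so it holds in the limit experiment.

### E. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Lemma 1 gives the lower bound. For the upper bound, fix $\omega\in(0,1]$ with $\omega^2<\kappa c/2$. Run the walk from uniform weights with $k=\lfloor cK\rfloor$ and $\eta=\omega/k'$. Return one draw from the final weights.

Since $\eta^2ks^2\to2\omega^2/c<\kappa$, Lemma 3 applies. On the good event,

$$\sum_t\gamma_tG_t=\omega s^2\chi/k'+o(1)=\omega s^2(1+o(1)).$$

We always have $\sum\gamma_t^2\le1$, and hence $|\sum\gamma_tG_t|\le s\sqrt\chi$. So the complement of the good event contributes negligibly to second moments. By (7),

$$\mathbb E(Z-s^2)^2=\big((1-\omega)^2+o(1)\big)s^4 .$$

Apply Lemma 2 and (5) with $N=U$ and $\alpha=1/n$. On every regular family of level $K$,

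$$\lim_mD_{\mathsf{KL}}(Q\|P^*)\le\big((1-\omega)^2+o(1)\big)K .$$

The limit experiment depends on the family only through $K$, so the error term is uniform. Let $\omega$ increase to $\min\{1,\sqrt{\kappa c/2}\}$. ∎

*Proof of Corollary 1.* Put $\beta=1/(m\lambda)$ and $\sigma^2=\mathsf{Var}(r(X_1))$. The divergence per symbol is strictly increasing in $\beta$, so $K_m/m\to0$ forces $\beta\to0$. Hence $K_m\sim m\beta^2\sigma^2/2$.

Fix a large $K_0$. Split the positions into $\lfloor K_m/K_0\rfloor$ blocks whose lengths differ by at most one. The lengths tend to infinity, and blocks of either length form a regular family of level $K_0$.

Run the sampler above on each block with budget $\lfloor cK_0\rfloor$. During its evaluations, fill the other blocks from the first draft. Their rewards cancel, because the sampler uses only differences. The block outputs are independent and $P^*$ is a product, so the divergences add. Let $m\to\infty$, then $K_0\to\infty$, and take a diagonal sequence. ∎

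### F. Proof of Theorem 2

Lemma 1 gives the lower bound. For the upper bound we may discard drafts and assume $n\in\{2,3\}$.

Let $k=\min\{\lfloor cK\rfloor,\lfloor s^2/C_n\rfloor\}$. Evaluate $k$ independent uniform splices $a^1,\dots,a^k$. Define $G_t$ and $\hat G_t$ as in Definition 3, treating all $k$ splices as one group with $v=\kappa$. At position $i$, output the smallest index $y_i$ that maximizes the coordinates of

$$h_i=\sum_t\hat G_te_{a_i^t}.$$

This is a homogeneous one-round sampler.

In a frozen run, put $\beta_t=\kappa^{-1/2}\big(\rho(y,a^t)-\frac1k\sum_u\rho(y,a^u)\big)$. Then $\mathsf{Cov}(Z,G_t)=s^2\beta_t$. As in (7),

$$Z=U+\sum_t\beta_tG_t+W,\qquad\sum_t\beta_t^2\le1 .$$

Here $W$ is conditionally a centered Gaussian with variance at most $s^2$, and $U$ is independent of the other terms. Since $\sum_t\hat G_t=0$,

$$\sum_t\beta_t\hat G_t=\kappa^{-1/2}\,\mathbb E\max_jh_{1j},$$

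where the expectation treats $\hat G$ as constant.

As $K\to\infty$, we have $\|\hat G\|/(s\sqrt k)\to1$, $\max_t|\hat G_t|/\|\hat G\|\to0$ and $\|\hat G-G\|\to0$ in probability. By Lindeberg's theorem, $h_1/\|\hat G\|$ is asymptotically distributed as $n^{-1/2}$ times a standard Gaussian vector in $\mathbb R^n$ with its average subtracted. Its second moments are bounded. So its expected maximum tends to $M_n/\sqrt n$, where $M_n$ is the expected maximum of $n$ independent standard normals.

We have $M_2=1/\sqrt\pi$ and $M_3=3/(2\sqrt\pi)$. In both cases $M_n^2/(n\kappa)=C_n$. It follows that, in probability,

$$Z/s^2\to\lim\sqrt{C_nk}/s=\min\{1,\sqrt{C_nc/2}\}.$$

The bound $|\sum\beta_tG_t|\le\|G\|$ shows that $Z/s^2$ is bounded in $L^4$, so the convergence also holds in $L^2$. Lemma 2 and (5), with $N=U$, finish the proof. ∎

### G. Proof of Theorem 3

Write $q=\lfloor cK\rfloor$.

**Achievability.** Let $c>2/\kappa$. Put $L=\lfloor\sqrt q\rfloor$ and $k=q-n-L$. The sampler does the following.

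1. Evaluate the drafts to obtain $\bar R$. Run the walk from uniform weights with $\eta=1/k'$, and put $\hat S=\sum\hat G_t^2/k'$.
2. Take $L$ draws $y^l$ from the final weights. Evaluate $V_l=R(X[y^l])-\bar R$ and round it to the grid of Definition 3.
3. Draw an independent standard normal $\zeta$. Return the draw whose rounded $V_l$ is closest to
$$T=\hat S+\zeta\sqrt{\hat S\,(\kappa-2\hat S/k)_+}.$$

This sampler is homogeneous and does not use the true level. By Lemma 2, its limiting error depends only on $s$. To bound the supremum over $s^2\in[2,2K]$, it suffices to consider sequences with $K\to\infty$ and $s^2/k\to\xi\in[0,2/c]$.

Apply Lemma 3 with $\bar I=2K$. On the good event, both $\hat S$ and $\sum\gamma_tG_t$ equal $s^2\chi/k'+o(1)$, and $H\to\kappa-\xi>0$. The central limit theorem for $\chi$ shows that $(\hat S-s^2)/s$ converges in law to $\mathcal N(0,2\xi)$. Hence $(T-s^2)/s$ converges in law to $\mathcal N(0,\max\{2\xi,\kappa\})$.

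By (7), $V_l=\hat S+s\sqrt H\,W_l+o(1)$. The variable $(T-\hat S)/s$ is tight and independent of the $W_l$, and $L\to\infty$. So $\min_l|V_l-T|/s\to0$ in probability. With probability tending to one, all $V_l$ lie within the range of the grid. The selected value $V_*$ therefore also satisfies $|V_*-T|/s\to0$ in probability.

The output reward is $Z=U+V_*$, where $U/s\sim\mathcal N(0,1/n)$ is independent of $V_*$. Convolution with a fixed Gaussian turns convergence in law into pointwise convergence of densities. By Scheffé's lemma, $(Z-s^2)/s$ converges in total variation to

$$\mathcal N\big(0,\max\{1,\tfrac1n+2\xi\}\big).$$

The distance from this law to $\mathcal N(0,1)$ is nondecreasing in $\xi$, and $\xi\le2/c$. Lemma 2 gives the upper bound.

**Converse for $c<2/\kappa$.** Take the Gaussian instances with $\mu=0$ and $s^2=2K$. By (2),

$$R(Y)\le\bar R+\Big(\kappa\sum_{t\le q+1}G_t^2\Big)^{1/2}.$$

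The law of the right side depends neither on $m$ nor on the sampler. Divided by $s^2$, it tends in probability to $\sqrt{\kappa c/2}<1$. Under $P^*$, we have $R/s^2\to1$ in probability. So the total variation tends to one.

**Converse for $2/\kappa<c<4/\kappa$.** Put $s_0^2=2K$ and $\sigma^2=1/n+4/c>1$. Fix $z,A>0$. For $h$ in the square $B=[0,A]\times[-A,0]$, take the Gaussian instances with

$$\mu=s_0h_1,\qquad s^2=s_0^2+s_0h_2 .$$

For large $K$, their levels lie in $[1,K]$. Since $s\le s_0$, the event $E_h=\{|R-\mu-s^2|\le zs_0\}$ satisfies $P^*(E_h)\ge\Pr(|N|\le z)$, where $N$ is standard normal.

By (2), $R(Y)$ is a randomized function of $\bar R$ and $G=(G_1,\dots,G_{q+1})$ that does not involve $h$. The direction of $G$ is uniform and independent of $(\bar R,\|G\|)$. Hence $(R(Y)-s_0^2)/s_0$ is a randomized function $t(x)$, not involving $h$, of

$$x=\frac1{s_0}\Big(\bar R,\ \frac{\|G\|^2}{q+1}-s_0^2\Big).$$

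Thus $Q(E_h)=\Pr(|t(x)-h_1-h_2|\le z)$.

The law of $x$ does not depend on $m$. As $K\to\infty$, its density converges pointwise to $\varphi(x-h)$, where $\varphi$ is the centered Gaussian density with covariance $\mathrm{diag}(1/n,4/c)$. For the second coordinate, this is Stirling's formula applied to the gamma density. By Scheffé's lemma and dominated convergence, the average of $Q(E_h)$ over $B$ is

$$\frac1{A^2}\int_{\mathbb R^2}\int_B\varphi(x-h)\Pr\big(|t(x)-h_1-h_2|\le z\big)\,dh\,dx+o(1),$$

uniformly over $m$ and the sampler.

Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. So the inner integral is at most $\Pr(|\sigma N|\le z)$ for every $x$. Points $x\notin B$ contribute $O(1/A)$ in total. Therefore

$$\frac1{A^2}\int_B\big(P^*(E_h)-Q(E_h)\big)\,dh\ge\Pr(|N|\le z)-\Pr(|\sigma N|\le z)-O(1/A)-o(1).$$

By the reverse Fatou lemma, the right side also bounds $\sup_h\limsup_m\mathsf{TV}(Q,P^*)$ from below. Let $K\to\infty$ and then $A\to\infty$. Choosing $z$ where the two normal densities cross gives $\mathsf{TV}(\mathcal N(0,1),\mathcal N(0,\sigma^2))$. ∎

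### H. Proof of Theorem 4

**The schedule.** We need a continuous, exponentially decaying function $u\ge0$ such that

$$\int_0^\infty d\,e^{-dt}u(t)\,\mathrm dt=1 \tag{8}$$

for every order $d$ that is present. If only order $\bar d$ is present, take $u(t)=2e^{-\bar dt}$. Then $\int u^2=2/\bar d$.

In general, take $u(t)=1-L_{\bar d}(1-2e^{-t})$, where $L_{\bar d}$ is the Legendre polynomial. This is nonnegative because $|L_{\bar d}|\le1$ on $[-1,1]$. After substituting $x=e^{-t}$, (8) follows from the orthogonality of $L_{\bar d}$ to polynomials of lower degree. Since $u/x$ is a polynomial of degree $\bar d-1$, the same orthogonality and a classical Legendre integral give

$$\int_0^\infty u^2\,\mathrm dt=\int_0^1\frac{1-L_{\bar d}(1-2x)}{x}\,\mathrm dx=2\sum_{j=1}^{\bar d}\frac1j .$$

In both cases it suffices to use at most $(1+\epsilon)\bar dK\int u^2$ evaluations.

**The sampler.** Fix a small $\alpha>0$. Put $J=\lceil\alpha^{-2}\rceil$, $n=J+2$ and $u_j=u(j\alpha)$. Start with the index vector $x$ of the first draft. For stages $j=J,J-1,\dots,0$:

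1. Take an unused draft, and set $p_i=(1-\alpha)e_{x_i}+\alpha e_{\mathrm{new}}$.
2. If $j\ge1$ and $u_j>0$, run the walk with $k_j=\lceil(1+\epsilon/2)\alpha u_j^2\bar dK\rceil$ and $\eta_j=\alpha u_j/k_j'$.
3. Replace $x$ by a draw from $p$.

Return the splice given by the final vector, which we call $y$. This sampler is homogeneous. Since $\sum_{j\ge1}\alpha u_j^2\to\int u^2$ as $\alpha\to0$, it meets the budget for small $\alpha$ and large $K$.

Each walk has $H_0=2\alpha(1-\alpha)$. With $\bar I=2\bar dK$, we have $\eta_j^2k_j\bar I\to2\alpha/(1+\epsilon/2)$, which is less than $H_0$ for small $\alpha$. So Lemma 3 applies to every stage. Its proof also gives independence of the groups across stages. Until the last step, $\alpha$ is fixed and $o(1)$ refers to $K\to\infty$.

**The gain of each order.** Consider a group in stage $j$. Each of the $j$ later stages multiplies overlaps with earlier splices by $1-\alpha$. By (6),

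$$\rho(y,a^t)=(1-\alpha)^j(\bar\rho+\sqrt v\,\gamma_t),\qquad1-3\alpha\le\bar\rho\le1 .$$

The lower bound on $\bar\rho$ follows from $\bar\rho\ge1-H-2n\delta$ for large $K$. By (3), this group contributes

$$s_d^2(1-\alpha)^{jd}\sum_t\frac{(\bar\rho+\sqrt v\,\gamma_t)^d}{\sqrt v}\,\frac{G_t}{I}
=s_d^2(1-\alpha)^{jd}\sum_t\big(d\bar\rho^{\,d-1}\gamma_t+O(\gamma_t^2)\big)\frac{G_t}{I}$$

to the regression of $Z_d$ on the observations. Here we used $\sum_tG_t=0$.

On the good event, $\gamma_t=\eta_j\hat G_t$, $\max_t|\gamma_t|\to0$, and $\eta_j\sum G_t^2/I\to\alpha u_j$ when summed over the stage. Summing over all groups and stages, the regression equals

$$s_d^2\,\big(1+O(\alpha)+o(1)\big)\sum_{j=1}^J\alpha\,d\,(1-\alpha)^{jd}u_j .$$

By (8), the sum tends to one as $\alpha\to0$.

The residual has conditional variance at most $s_d^2$. The regression is always bounded by $s_d$ times the norm of the normalized observations, so the complement of the good events is negligible. Hence

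$$\sum_d\frac{\mathbb E(Z_d-s_d^2)^2}{2s_d^2}\le\big(\epsilon_\alpha+o(1)\big)K,$$

where $\epsilon_\alpha\to0$ as $\alpha\to0$. These estimates are uniform over families of order $\bar d$ and level $K$.

**The entropy.** Let $x$ be the index vector just before stage $0$. That stage makes no evaluation, and $\rho(y,a)=(1-\alpha)\rho(x,a)$ for every earlier $a$, including $a=x$. By (3), the variables $Z_d(y)-(1-\alpha)^dZ_d(x)$ are independent of each other and of everything earlier. Their variances are $s_d^2(1-(1-\alpha)^{2d})\ge\alpha s_d^2$. Lemma 2 and (5) now give

$$\lim_mD_{\mathsf{KL}}(Q\|P^*)\le\big(\epsilon_\alpha+o(1)\big)K+\frac{\bar d}2\log\frac1\alpha .$$

This is at most $\epsilon K$ when $\alpha$ is small enough and $K$ is then large enough. ∎
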